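# An integral test for almost everywhere consistency of kernel estimators of Markov transition densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a uniformly ergodic Markov chain with transition density $t(x,y)$ with respect to a finite measure $\nu$ on $R^d$. We estimate $t$ with a bounded nonincreasing radial kernel $K$ such that $K(1)>0$ and $r^dK(r)\to0$, and with windows $h_n\to0$ such that $nh_n^{2d}/\log n\to\infty$ and $h_{n+1}\ge h_n/2$. We show that the estimator is strongly consistent for every $\nu$ and every such chain, at almost every $(x,y)$ with positive stationary density at $x$, if and only if
$$\int_1^\infty \sup_{s\ge r}s^dK(s)\,\frac{dr}{r}<\infty .$$
When the integral diverges, as it does for some smooth probability kernels, an $L\log L$ condition on $t$ restores consistency. Under any weaker Orlicz condition the estimator can be unbounded almost everywhere, even for a reversible chain with $t\ge1/2$ and constant stationary density.

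**Keywords:** kernel estimates; transition density; covering lemma; differentiation of integrals.

**Mathematical subject classification:** 62G05, 62M05, 42B25.

## 1 Introduction

Kernel density estimation was carried over to Markov chains by Roussas (1969), and later to Harris recurrent chains by Athreya and Atuncar (1998). Following Campos and Dorea (2001), Dorea (2002) replaced Lebesgue measure by a general measure $\nu$ on $E\subset R^d$. For a chain $\{X_n\}_{n\ge1}$ with transition kernel $P(x,dy)=t(x,y)\nu(dy)$ and stationary density $p$, she studied $t_n(x,y)=q_n(x,y)/p_n(x)$, where
$$p_n(x)=\frac1n\sum_{k=1}^nW(h_n,x,X_k),\qquad q_n(x,y)=\frac1n\sum_{k=1}^nW(h_n,x,X_k)W(h_n,y,X_{k+1}),\tag{1}$$
and each weight $W(h,x,\cdot)$ is a density with respect to $\nu$. Her theorem concerns uniformly ergodic chains, and points at which $p$ and $t$ are continuous up to null sets. A measurable $t$ may have no such points. We ask how far the continuity assumption can be removed for the weights generated by a kernel $K$,
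$$W(h,x,u)=\frac{K(|u-x|/h)}{Z^\nu_h(x)},\qquad Z^\nu_h(x)=\int K(|u-x|/h)\,\nu(du).\tag{2}$$

For a single weight the answer is known. By Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984), the averages of an integrable function against (2) converge almost everywhere, for every finite $\nu$, when $K$ is nonincreasing and $r^dK(r)\to0$. Their argument uses the fact that the level sets of the kernel are balls. It does not cover the product of two weights in (1), whose level sets may have long arms along the axes.

For products and Lebesgue measure there is a classical theory. Marcinkiewicz and Zygmund (1939) treated products of Fejér and of Poisson kernels, and the summation lemma of Stein and Weiss (1969) allows heavier tails. Jessen, Marcinkiewicz and Zygmund (1935) and Saks (1935) identified $L\log L$ as the right class when the two windows vary independently; see Devroye and Krzyżak (2002) for a statistical use. More recent work on transition densities, such as Lacour (2008) and Sart (2014), bounds integrated risks, and Schafgans and Zinde-Walsh (2026) study kernel regression for designs without a Lebesgue density. We know of no earlier description of the kernels for which $t_n$ converges almost everywhere for all $\nu$ and $t$.

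Here we show that these kernels are determined by the quantity
$$J(K)=\int_1^\infty\kappa(r)\,\frac{dr}r,\qquad \kappa(r)=\sup_{s\ge r}s^dK(s).\tag{3}$$
Under Condition 1 below, Theorem 1 gives almost everywhere strong consistency for uniformly ergodic chains if $J(K)<\infty$ or if $t$ satisfies an $L\log L$ condition. Theorem 2 shows that neither assumption can be relaxed. For every kernel with $J(K)=\infty$ it provides a measure and a chain, as close to $L\log L$ as we please, for which $p_n$ converges and $t_n$ diverges almost everywhere, provided that $h_{n+1}\ge h_n/2$. This happens although both variables share one window. It also happens for some kernels that work for Lebesgue measure and for counting measure (cf. Remark 3 (b)).

## 2 Preliminaries and Main Results

Throughout, $E$ is a Borel set, $\nu$ is a nonzero Borel measure on $R^d$ carried by $E$, $\nu^2=\nu\times\nu$, and $t$ is a Borel function. We write $B(x,r)$ for the closed ball and $v_d$ for the volume of $B(0,1)$. The weights (2) are considered for $x$ in the support of $\nu$, and $0/0=0$.

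**Definition 1.** The chain is *uniformly ergodic* if $P^n(x,\cdot)$ converges in total variation, uniformly in $x\in E$, to a probability that does not depend on $x$. This probability is invariant and has a density $p$ with respect to $\nu$. We put $q(x,y)=p(x)t(x,y)$.

**Condition 1.** (a) $K:[0,\infty)\to[0,1]$ is nonincreasing, $K(1)>0$, and $r^dK(r)\to0$ as $r\to\infty$.

(b) Either $\nu$ is finite, or $\int_{R^d}K(|z|)dz<\infty$ and $\nu(B(0,r))=O(r^d)$ as $r\to\infty$.

(c) $h_n>0$, $h_n\to0$ and $nh_n^{2d}/\log n\to\infty$.

**Remark 1.** (a) We have $J(K)<\infty$ if $K(r)=O(r^{-d}(\log r)^{-1-\epsilon})$ for some $\epsilon>0$. This includes the compactly supported, normal and Student kernels. If $r^dK(r)$ is eventually nonincreasing, then $J(K)<\infty$ exactly when $K(|z|)$ is integrable.

(b) In general, integrability does not imply $J(K)<\infty$. Take
$$K(r)=\sum_{k\ge1}2^{-k}L_k^{-d}\exp(-r^2/L_k^2),\qquad L_k=\exp(4^k).\tag{4}$$
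Up to a constant factor this is a smooth mixture of normal densities, and it satisfies Condition 1(a). Since $\kappa\ge2^{-k}/e$ on $[1,L_k]$, we have $J(K)\ge2^k/e$ for every $k$.

Define
$$W_ng(x)=\int W(h_n,x,u)g(u)\,\nu(du),\qquad T_nf(x,y)=\int W(h_n,x,u)W(h_n,y,v)f(u,v)\,\nu^2(du\,dv).$$
For the stationary chain, $W_np(x)$ and $T_nq(x,y)$ are the means of $p_n(x)$ and $q_n(x,y)$.

The first two lemmas are essentially known, and we include short proofs of the versions that we need. For the first see Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984). The second comes from a Bernstein inequality of the kind proved by Lezaud (1998) and Paulin (2015).

**Lemma 1.** *Assume Condition 1.*

(a) *For $\nu$-almost every $x$ we have $\liminf_{h\to0}h^{-d}Z_h^\nu(x)>0$ and, for all $\delta>0$,*
$$\lim_{h\to0}\int_{|u-x|>\delta}W(h,x,u)\,\nu(du)=0 .$$

(b) *If $g\in L^1(\nu)$, then $\nu\{\sup_nW_n|g|>\lambda\}\le C_d\|g\|_1/\lambda$ for all $\lambda>0$, and $W_ng\to g$ $\nu$-almost everywhere.*

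**Lemma 2.** *Let the chain be uniformly ergodic, with any initial distribution. Let $\phi_n:E^2\to[0,M_n]$ be measurable, where $n/(M_n\log n)\to\infty$, and put $a_n=\int\phi_nq\,d\nu^2$. Then, almost surely,*
$$\frac1n\sum_{k=1}^n\phi_n(X_k,X_{k+1})=a_n+o(1+a_n).$$

The next two lemmas contain the two halves of the integral test. The first is a version of Besicovitch's covering theorem in which indicators of balls are replaced by product kernels. For $z=(z^1,\dots,z^k)$ and $w=(w^1,\dots,w^k)$ in $(R^d)^k$, let
$$K_{z,h}(w)=\prod_{l=1}^kK(|w^l-z^l|/h).$$

**Lemma 3.** *Assume Condition 1(a) and $J(K)<\infty$. There is $C=C(d,k,K)$ with the following property. If $A\subset(R^d)^k$ is bounded and $h:A\to(0,\infty)$ takes finitely many values, then there are finitely many points $z_i\in A$ such that*
$$C^{-1}1_A\le\sum_iK_{z_i,h(z_i)}\le C\quad\text{on }(R^d)^k.\tag{5}$$
*Consequently, for every locally finite Borel measure $\sigma$ on $(R^d)^k$, every $f\in L^1(\sigma)$, every positive sequence $(h_n)$ and every $\lambda>0$,*
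$$\sigma\Big\{z:\int K_{z,h_n}|f|\,d\sigma>\lambda\int K_{z,h_n}\,d\sigma\ \text{ for some }n\Big\}\le\frac{C^2}{\lambda}\|f\|_1.\tag{6}$$

**Lemma 4.** *Assume Condition 1(a) and $J(K)=\infty$. There is $c=c(d,K)>0$ with the following property. For every integer $N\ge1$ there are a measure $\mu$ with finite support $S\subset R^d$ and $\mu\{0\}=1$, a set $\Lambda\subset(S\setminus\{0\})^2$ with $\mu^2(\Lambda)\ge N4^N$, and numbers $\eta=\eta(x,y)>0$ such that*
$$\frac{K(2|x|/\eta)}{Z^\mu_{4\eta}(x)}\cdot\frac{K(2|y|/\eta)}{Z^\mu_{4\eta}(y)}\ge c\,4^{-N},\qquad(x,y)\in\Lambda.\tag{7}$$

**Remark 2.** With $f=1_{\{(0,0)\}}$, Lemma 4 shows that no constant works in (6) when $k=2$ and $J(K)=\infty$, even if only measures $\sigma=\mu^2$ are allowed. The set $\Lambda$ is modelled on the hyperbolic staircase of Bohr and Saks (see Saks (1935)). Here the eccentric rectangles have to be produced from a single window, by the tail of $K$ and the choice of $\mu$. The idea of covering by kernels in place of sets occurs in Hudson (1987), for rough maximal operators and Lebesgue measure.

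**Theorem 1.** *Assume Condition 1, and let the chain be uniformly ergodic, with any initial distribution. Suppose that*

(a) $J(K)<\infty$, *or*

(b) $\int p(u)\,t(u,v)\log^+t(u,v)\,\nu^2(du\,dv)<\infty$.

*Then, for $\nu^2$-almost every $(x,y)$ with $p(x)>0$,*
$$P\big(\lim_{n\to\infty}t_n(x,y)=t(x,y)\big)=1 .$$

**Theorem 2.** *Assume Condition 1(a) and $J(K)=\infty$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(s)=o(\log s)$ as $s\to\infty$. There are a bounded Borel set $E\subset R^d$, a probability $\nu$ on $E$ and a symmetric transition density $t\ge1/2$ with the following properties.*

(a) *The chain is uniformly ergodic, $p\equiv1$, and $\int t\,\psi(t)\,d\nu^2<\infty$.*

(b) *Let $(h_n)$ satisfy Condition 1(c), with $h_{n+1}\ge h_n/2$ for large $n$. Then, for any initial distribution and $\nu^2$-almost every $(x,y)$,*
$$P\big(\lim_{n\to\infty}p_n(x)=1,\ \ \limsup_{n\to\infty}t_n(x,y)=\infty\big)=1 .$$

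**Remark 3.** (a) By Lemma 1(a), the weights (2) satisfy Condition 1(b),(c) of Dorea (2002) at almost every point. Her window condition (17) holds almost everywhere when $nh_n^{4d}/\log n\to\infty$. For such windows, the example of Theorem 2 meets all her hypotheses at almost every point, except the continuity of $t$.

(b) For the kernel (4), the failure cannot be seen in the two classical cases. If $\nu$ is counting measure on a subset of $Z^d$, then $T_nq\to q$ by dominated convergence. If $\nu$ is Lebesgue measure on $R^d$, then $\sup_nT_n|f|\le\sum_{k,l}2^{-k-l}M_{k,l}f$, where each $M_{k,l}$ is the Gaussian maximal operator after a linear change of variables. These operators have the same weak type constant. Applying it at the levels $2^{(k+l)/2}\lambda/6$ gives a weak type bound for $\sup_nT_n|f|$, and the proof of Theorem 1(a) goes through. We do not decide whether every integrable $K$ works for Lebesgue measure.

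(c) Even when $J(K)<\infty$, the exceptional null set in Theorem 1 can contain continuity points. Let $\nu$ be Lebesgue measure on $[0,1]$, $K(r)=(1+r)^{-5/4}$ and $h_n=n^{-1/5}$. Put $t(u,v)=\frac12+\frac1{4\sqrt v}$ if $u\ge3/4$ and $v>0$, and $t(u,v)=1$ otherwise. The chain is uniformly ergodic, $p\ge1/2$ is continuous at $1/2$, and $t=1$ near $(1/2,0)$. But $W(h,1/2,\cdot)\ge ch^{1/4}$ on $[3/4,1]$ and $W(h,0,\cdot)\ge c/h$ on $[0,h]$, so $T_nq(1/2,0)\ge c'h_n^{-1/4}$. By Lemma 2, $t_n(1/2,0)\to\infty$ almost surely.

Thus Theorem 1 of Dorea (2002) needs a further restriction on the tails of the weights. The step that fails is the bound for $W'_\delta$ in her Remark 2(b). We do not use that theorem below.

## 3 Proof of the Results

**Proof of Lemma 1.** (a) The derivative of Lebesgue measure with respect to $\nu$ exists and is finite $\nu$-almost everywhere (Mattila (1995), Theorem 2.12). Since $Z_h^\nu(x)\ge K(1)\nu(B(x,h))$, the first claim follows. For the second it is enough that $\int_{|u-x|>\delta}K(|u-x|/h)\nu(du)=o(h^d)$. If $\nu$ is finite, this integral is at most $K(\delta/h)\nu(E)=o(h^d)$. In the other case of Condition 1(b) it is at most
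$$C\sum_{i\ge0}K(2^i\delta/h)(2^i\delta)^d\le C'h^d\int_{|z|>\delta/(2h)}K(|z|)\,dz=o(h^d),$$
with constants depending on $x$ and $\delta$.

(b) The level sets of $W(h,x,\cdot)$ are balls centred at $x$. Hence $W_n|g|$ is at most the centred maximal function of $g$ with respect to $\nu$, which satisfies the stated inequality (Mattila (1995), Theorem 2.19). By (a), convergence holds almost everywhere for continuous $g$ of compact support. These functions are dense in $L^1(\nu)$, so the maximal inequality gives convergence for all $g$. □

**Proof of Lemma 2.** (i) Suppose first that the chain is stationary. The chain $Y_k=(X_k,X_{k+1})$ is uniformly ergodic, with invariant law $\pi=q\nu^2$. Choose $m$ so that its $m$-step operator $Q$ satisfies $\|Q-\pi\|\le1/8$ on $L^\infty(\pi)$. The norm on $L^1(\pi)$ is at most $2$, so by interpolation the norm on $L^2(\pi)$ is at most $1/2$.

Let $\chi$ satisfy $\pi\chi=0$ and $|\chi|\le1/5$. Put $\Delta=e^\chi-1$ and $s=\|\Delta\|_2$. Then $|\Delta|\le1/4$, $0\le\pi\Delta\le\pi\chi^2$ and $s^2\le2\pi\chi^2$. Define $u_0=1$, $u_{l+1}=e^\chi Qu_l$, $\alpha_l=\pi u_l$ and $\beta_l=\|u_l-\alpha_l\|_2$. Since $Qu_l-\alpha_l$ has mean zero and norm at most $\beta_l/2$,
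$$\alpha_{l+1}\le(1+\pi\Delta)\alpha_l+\tfrac12s\beta_l,\qquad\beta_{l+1}\le s\alpha_l+\tfrac58\beta_l .$$
So $\alpha_l+2s\beta_l$ grows at each step by a factor of at most $1+5\pi\chi^2$, and
$$E\exp\sum_{i=1}^l\chi(Y_{im})=\alpha_l\le\exp(5l\,\pi\chi^2).$$

(ii) Let $0<\epsilon\le1$, $\theta=\epsilon/(10mM_n)$ and $U=\sum_{k\le n}(\phi_n(Y_k)-a_n)$. Apply (i) to $\chi=\pm m\theta(\phi_n-a_n)$, and use Hölder's inequality over the residue classes of $k$ modulo $m$. This gives
$$Ee^{\pm\theta U}\le\exp(5nm\theta^2M_na_n)=\exp(n\theta\epsilon a_n/2).$$
Hence $P(|U|\ge n\epsilon(1+a_n))\le2\exp\{-n\epsilon^2/(10mM_n)\}$, which is summable. The Borel–Cantelli lemma settles the stationary case.

Since $M_n/n\to0$, the event in the lemma depends only on $(X_l)_{l\ge k}$, for each $k$. For any initial distribution, the total variation distance between the law of this sequence and its stationary law tends to $0$ as $k\to\infty$. So the event always has probability one. □

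**Proof of Lemma 3.** (i) Replacing $K$ by $\min\{1,K/K(1)\}$ changes it by a bounded factor. We may therefore assume that $K=1$ on $[0,1]$.

Write $r_i=h(z_i)$ and $\varphi_i=K_{z_i,r_i}$. Given $z_1,\dots,z_{i-1}$, choose $z_i$ with the largest value of $h$ among the points of $A$ at which $\sum_{j<i}\varphi_j<1$. Then
$$r_1\ge r_2\ge\cdots\qquad\text{and}\qquad\sum_{j<i}\varphi_j(z_i)<1.\tag{8}$$
For $j<i$ we have $\max_l|z_i^l-z_j^l|>r_j\ge\min_A h$. As $A$ is bounded, the selection stops, and then $\sum_i\varphi_i\ge1$ on $A$.

(ii) For $L\subset\{1,\dots,k\}$ define
$$I_L(w)=\{i:|z_i^l-w^l|\le r_i\text{ for all }l\notin L\},\qquad G_L(w)=\sum_{i\in I_L(w)}\varphi_i(w).$$
We prove by induction on $s=|L|$ that $G_L\le C_s$ everywhere, with $C_s$ depending only on $d,k,K$. The case $s=k$ is the upper bound in (5).

Partition $R^d$ into finitely many cones, say $n_d$, such that two nonzero vectors of one cone form an angle of at most $\pi/3$. Two vectors $a,b$ of one cone satisfy $|a-b|\le\max\{|a|,|b|\}$. Fix $w$, and split $I_L(w)$ into $n_d^k$ classes according to the cones that contain $z_i^1-w^1,\dots,z_i^k-w^k$.

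Let $\mathcal I$ be a class with $\sum_{i\in\mathcal I}\varphi_i(w)\ge1$, and let $j\in\mathcal I$ be the first index at which the partial sums reach $1$. Then
$$1\le\sum_{j'\in\mathcal I,\ j'\le j}\varphi_{j'}(w)<2.\tag{9}$$
Suppose that some $i\in\mathcal I$ with $i>j$ has $|z_i^l-w^l|\le r_j$ for all $l$. For $j'\le j$ in $\mathcal I$ we then have
$$|z_i^l-z_{j'}^l|\le\max\{|w^l-z_{j'}^l|,\,r_{j'}\},\qquad l=1,\dots,k.$$
Since $K=1$ on $[0,1]$, this gives $\varphi_{j'}(z_i)\ge\varphi_{j'}(w)$, and (9) contradicts (8). So each $i\in\mathcal I$ with $i>j$ has a coordinate $l$ for which
$$|z_i^l-w^l|>r_j.\tag{10}$$
This $l$ belongs to $L$, because $r_i\le r_j$. In particular there is no such $i$ when $L=\emptyset$, and we may take $C_0=2n_d^k$.

(iii) Let $s\ge1$, fix $l\in L$, and put
$$H(\xi)=|\xi-w^l|^{-d}\,\kappa\Big(\frac{|\xi-w^l|}{2r_j}\Big)1_{\{|\xi-w^l|\ge r_j/2\}},\qquad\xi\in R^d .$$
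Then $\int H\,d\xi=d\,v_dJ'$, where $J'=\int_{1/4}^\infty\kappa(r)dr/r<\infty$.

Let $i\in\mathcal I$, $i>j$, satisfy (10), and put $\rho=|z_i^l-w^l|$. On $B(z_i^l,r_i/2)$ we have $r_j/2\le|\xi-w^l|\le2\rho$, and so $H\ge(2\rho)^{-d}\kappa(\rho/r_j)$ there. Therefore
$$K(\rho/r_i)\le(r_i/\rho)^d\kappa(\rho/r_j)\le\frac{4^d}{v_d}\int_{B(z_i^l,r_i)}H(\xi)\,d\xi .$$
Let $w_\xi$ be $w$ with its $l$-th coordinate replaced by $\xi$. For $\xi\in B(z_i^l,r_i)$ we have $i\in I_{L\setminus\{l\}}(w_\xi)$ and $\varphi_i(w)=K(\rho/r_i)\varphi_i(w_\xi)$. Thus the sum of $\varphi_i(w)$ over these $i$ is at most
$$\frac{4^d}{v_d}\int H(\xi)\,G_{L\setminus\{l\}}(w_\xi)\,d\xi\le4^dd\,J'C_{s-1}.$$
Summing over $l$ and over the classes, we may take $C_s=n_d^k(2+s\,4^dd\,J'C_{s-1})$. This proves (5).

(iv) Let $A$ be the set of $z$ with $|z|\le m$ at which the inequality inside (6) holds for some $n\le m$, and let $h(z)$ be one such $h_n$. By (5),
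$$\sigma(A)\le C\sum_i\int K_{z_i,h(z_i)}\,d\sigma\le\frac C\lambda\sum_i\int K_{z_i,h(z_i)}|f|\,d\sigma\le\frac{C^2}\lambda\|f\|_1 .$$
Letting $m\to\infty$ gives (6). □

**Proof of Theorem 1.** (i) By Lemma 1(a), for almost every $(x,y)$ the summands in (1) have a deterministic bound of order $h_n^{-2d}$. Lemmas 2 and 1(b) then show that, for almost every $(x,y)$, almost surely
$$p_n(x)\to p(x)\qquad\text{and}\qquad q_n(x,y)=T_nq(x,y)+o\big(1+T_nq(x,y)\big).\tag{11}$$
Neither (a) nor (b) has been used so far. It remains to show that $T_nq\to q$ almost everywhere.

(ii) Assume (a). If $f$ is continuous with compact support, then $T_nf\to f$ almost everywhere by Lemma 1(a). Hence, almost everywhere,
$$\limsup_n|T_nq-q|\le\sup_nT_n|q-f|+|q-f| .$$
By (6) with $\sigma=\nu^2$, the right side exceeds $2\lambda$ on a set of measure at most $(C^2+1)\|q-f\|_1/\lambda$. This can be made arbitrarily small by the choice of $f$.

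(iii) Assume (b). We iterate one-variable averages, as in Jessen, Marcinkiewicz and Zygmund (1935). Let $g\ge0$ be integrable. Applying Lemma 1(b) to $g1_{\{g>\lambda\}}$ gives
$$\nu\{\sup_nW_ng>2\lambda\}\le\frac{C_d}\lambda\int_{\{g>\lambda\}}g\,d\nu .$$
Integrating over $\lambda\ge1$, we get for every ball $B$
$$\int_B\sup_nW_ng\,d\nu\le2\nu(B)+2C_d\int g\log^+g\,d\nu.\tag{12}$$
Put
$$O_m(u,y)=p(u)\sup_{n\ge m}\big|W_n[t(u,\cdot)](y)-t(u,y)\big| .$$
By Lemma 1(b) and Fubini's theorem, $O_m\downarrow0$ almost everywhere. By (12) and (b), $O_1$ is integrable on $E\times B$ for every ball $B$. So for almost every $y$ the functions $O_m(\cdot,y)$ and $q(\cdot,y)$ belong to $L^1(\nu)$. For $n\ge m$,
$$\big|T_nq(x,y)-W_n[q(\cdot,y)](x)\big|\le W_n[O_m(\cdot,y)](x).$$
Lemma 1(b) now gives $\limsup_n|T_nq-q|\le O_m$ almost everywhere. Let $m\to\infty$. □

**Proof of Lemma 4.** Here $C$ and $c$ denote positive constants that depend only on $d$ and $K$. Since $J(K)=\infty$, the kernel is positive everywhere.

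(i) We first choose the parts of the tail of $K$ that will be used. Put
$$F(r)=\int_{|z|\le r}K(|z|)\,dz,\qquad b(r)=\frac{r^dK(r)}{F(r)},\qquad\beta(r)=\sup_{s\ge r}b(s).$$
Then $\beta(r)\downarrow0$ and $\int_1^\infty\beta(r)dr/r=\infty$. If $F$ is bounded, the divergence follows from $J(K)=\infty$. If $F$ is unbounded, it follows from $d\,v_d\,b(r)/r=(\log F)'(r)$, which holds almost everywhere. Hence $\sum_m\beta(32^m)=\infty$.

Let $\mathcal M$ be the set of $m\ge1$ with $\beta(32^{m-1})\le2\beta(32^m)$. Along the remaining indices each term $\beta(32^m)$ is less than half the preceding one, so the series still diverges over $\mathcal M$. For $m\in\mathcal M$ choose $R_m\ge32^m$ with $b_m:=b(R_m)\ge\beta(32^m)/2$. Then $b(R_m/32)\le4b_m$. As $F$ is increasing, we obtain
$$b_m\to0,\qquad\sum_{m\in\mathcal M}b_m=\infty,\qquad K(R_m/32)\le CK(R_m).\tag{13}$$

Put $\eta_m=2\cdot4^m/R_m$, so that $\eta_m\to0$, and
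$$D_m=\{x\in\eta_mZ^d:\ 4^m/2\le|x|\le4^m\}.$$
This set has at least $cR_m^d$ points. A ball of radius $r$ contains at most $C(1+r^d)$ points of $Z^d$. Integrating this bound over the level sets of $K$, we get for $x\in D_m$
$$\sum_{u\in D_m}K\Big(\frac{|u-x|}{4\eta_m}\Big)\le\sum_{z\in Z^d,\ |z|\le R_m}K(|z|/4)\le C(1+F(R_m))\le CF(R_m).\tag{14}$$

(ii) Let $V=5\cdot4^N$ and $s_0=1$. For $k=1,\dots,N$ in turn, we choose a finite set $\Gamma_k\subset\mathcal M$ and put $s_k=\frac12\min_{m\in\Gamma_k}\eta_m$. We require that
$$1\le\sum_{m\in\Gamma_k}b_m\le2,\tag{15}$$
and that every $m\in\Gamma_k$ satisfy
$$\eta_m\le s_{k-1},\qquad V\,K\big(s_{k-1}/(8\eta_m)\big)\le1,\tag{16}$$
$$m>m'\quad\text{and}\quad V\,K(4^{m-2}/\eta_{m'})\le K(R_{m'})\qquad\text{for all }m'\in\Gamma_1\cup\dots\cup\Gamma_{k-1}.\tag{17}$$
Given the earlier choices, (16) and (17) hold for all large $m$. By (13), we can then meet (15) as well.

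Choose points $y_k$ with $|y_k|=s_k$. Let $\mu$ give mass $1$ to the origin and mass $2^{N-k}$ to $y_k$, and let it spread mass $2^{N+k}b_m$ evenly over $D_m$ for each $m\in\Gamma_k$. The origin, all the points $y_l$, and the shells $D_m$ with $m\in\Gamma_1\cup\dots\cup\Gamma_k$ together have mass at most $5\cdot2^{N+k}$. In particular the total mass is at most $V$. Set
$$\Lambda=\bigcup_{k=1}^N\ \bigcup_{m\in\Gamma_k}D_m\times\{y_k\}.$$
By (15), $\mu^2(\Lambda)\ge\sum_k2^{N+k}2^{N-k}=N4^N$.

(iii) Let $m\in\Gamma_k$ and $x\in D_m$, and take $\eta=\eta(x,y_k)=\eta_m$. Then $K(2|x|/\eta)\ge K(R_m)$. We split $Z^\mu_{4\eta}(x)$ into three parts.

- By (14), $D_m$ contributes at most $C2^{N+k}b_mR_m^{-d}F(R_m)=C2^{N+k}K(R_m)$.
- A shell $D_{m''}$ from a later group is at distance at least $4^{m''-1}$ from $x$. By (17), these shells together contribute at most $K(R_m)$.
- The remaining points have mass at most $5\cdot2^{N+k}$ and are at distance at least $4^{m-1}$ from $x$. They contribute at most $5\cdot2^{N+k}K(R_m/32)$.

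By (13), the first factor in (7) is therefore at least $c2^{-N-k}$.

For the second factor we have $K(2|y_k|/\eta)\ge K(1)$. The points $0,y_k,\dots,y_N$ have total mass $2^{N-k+1}$. Every other point of $S$ has norm at least $s_{k-1}\ge2s_k$, so its distance from $y_k$ is at least $s_{k-1}/2$. By (16), $Z_{4\eta}^\mu(y_k)\le2^{N-k+1}+1$. The second factor is thus at least $c2^{k-N}$, and (7) follows. □

**Proof of Theorem 2.** (i) We may assume that $\psi\ge1$. Put $\Phi(s)=s\psi(s)$. For each $i\ge1$ choose $N$ so large that
$$\Phi(i^24^N)\le2^{-i}N4^N .$$
Take $\mu,S,\Lambda$ from Lemma 4 for this $N$, put $\theta=N4^N/\mu(S)^2\le1$, and make $\lceil1/\theta\rceil$ copies of these data. List the copies for $i=1,2,\dots$ in a single sequence $(i_j,N_j,\mu_j,S_j,\Lambda_j,\theta_j)_{j\ge1}$, and put $A_j=i_j4^{N_j}$. For each $i$, the numbers $\theta_j$ with $i_j=i$ have sum in $[1,2]$. Hence
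$$i_j\to\infty,\qquad\sum_j\theta_j=\infty,\qquad\sum_j\frac{\Phi(i_jA_j)}{\mu_j(S_j)^2}\le\sum_j2^{-i_j}\theta_j\le2.\tag{18}$$

(ii) Let $\xi_j$ be independent, with laws $\mu_j/\mu_j(S_j)$. Let $\nu_0$ be the law of $\sum_j\delta_j\xi_j$, where the scales $\delta_j>0$ are chosen as follows.

Denote by $e_j$ the least distance between two points of $S_j$, by $\rho_j\ge e_j$ the largest norm in $S_j$, and by $\bar\eta_j$ the largest value of $\eta$ on $\Lambda_j$. Let $\pi_j$ be $K(0)$ times the smallest probability of a value of $(\xi_1,\dots,\xi_j)$. None of these numbers depends on the scales. Take $\delta_1=1$ and then, in turn, $\delta_j$ so small that
$$\delta_j\rho_j\le\frac{\delta_{j-1}e_{j-1}}8,\qquad\delta_j\bar\eta_j\le\frac1j,\qquad K\Big(\frac{\delta_{j-1}e_{j-1}}{4\delta_j\bar\eta_j}\Big)\le\pi_j.\tag{19}$$

The first inequality gives $\sum_{l>j}\delta_l\rho_l\le\delta_je_j/7$. So every $x$ in the compact support $E_0$ of $\nu_0$ has unique digits $\xi_j(x)\in S_j$. Moreover, if the digits of $x$ and $u$ first differ at place $j$, then
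$$\tfrac12\delta_j|\xi_j(x)-\xi_j(u)|\le|x-u|\le2\delta_j|\xi_j(x)-\xi_j(u)|.\tag{20}$$

(iii) Let $U_j=\{u\in E_0:\xi_j(u)=0\}$, so that $\nu_0(U_j)=1/\mu_j(S_j)$. By (18), $\nu_0^2$-almost every point lies in only finitely many of the sets $U_j\times U_j$. At such points put
$$f=\max\{1,\ \max_jA_j1_{U_j\times U_j}\},$$
and elsewhere put $f=1$. Then $f$ is symmetric, and (18) gives
$$\int\Phi(af)\,d\nu_0^2<\infty\qquad\text{for every }a\ge1.\tag{21}$$
In particular $I=\int f\,d\nu_0^2$ lies in $[1,\infty)$. Define $g(u)=\int f(u,v)\nu_0(dv)\ge1$ and
$$E=\{u\in E_0:g(u)<\infty\},\qquad\nu=\frac gI\,\nu_0,\qquad\tau(u,v)=\frac{If(u,v)}{g(u)g(v)},\qquad t=\frac{1+\tau}2 .$$

The probability $\nu$ is equivalent to $\nu_0$, and $\int\tau(u,v)\nu(dv)=1$ for every $u\in E$. So $t$ is a symmetric transition density, and $p\equiv1$ is stationary. Since $P(u,\cdot)\ge\nu/2$ for all $u$, the chain is uniformly ergodic. Finally, $t\le\max\{1,\tau\}$ and $\tau\le If$, so by (21)
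$$\int t\,\psi(t)\,d\nu^2\le\Phi(1)+\frac1I\int f\,\psi(If)\,d\nu_0^2<\infty .$$
This proves (a).

(iv) Let $j\ge2$, and suppose that $(a,a')=(\xi_j(x),\xi_j(y))\in\Lambda_j$. Put $\eta=\eta(a,a')$, and let
$$\delta_j\eta\le h\le2\delta_j\eta.\tag{22}$$
Let $Q$ be the set of points of $E_0$ that share their first $j-1$ digits with $x$, and put $w=\nu_0(Q)/\mu_j(S_j)$.

By (20), $Q$ contributes at most $wZ_{4\eta}^{\mu_j}(a)$ to $Z_h^{\nu_0}(x)$. The points outside $Q$ are at distance at least $\delta_{j-1}e_{j-1}/2$ from $x$. By (19), they contribute at most
$$\pi_j\le wK(0)\mu_j\{a\}\le wZ_{4\eta}^{\mu_j}(a).$$
On the other hand, $Q\cap U_j$ has measure $w$. Since $a\ne0$, (20) shows that this set lies within distance $2\delta_j|a|$ of $x$. Therefore
$$\frac1{Z_h^{\nu_0}(x)}\int_{U_j}K(|u-x|/h)\,\nu_0(du)\ge\frac{K(2|a|/\eta)}{2Z_{4\eta}^{\mu_j}(a)} .$$
The same bound holds for $y$ and $a'$.

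Let $W_n^0$ and $T_n^0$ be the operators $W_n$ and $T_n$ for the measure $\nu_0$. By (7), whenever $h=h_n$ satisfies (22),
$$T_n^0f(x,y)\ge\frac c4\,A_j4^{-N_j}=\frac c4\,i_j.\tag{23}$$

(v) Under $\nu_0^2$ the events $\{(\xi_j(x),\xi_j(y))\in\Lambda_j\}$ are independent and have probabilities at least $\theta_j$. By (18) and the Borel–Cantelli lemma, almost every $(x,y)$ belongs to infinitely many of them.

By (19), the corresponding intervals (22) shrink to $0$. Since $h_n\to0$ and $h_{n+1}\ge h_n/2$ for large $n$, all but finitely many of these intervals contain some $h_n$, and these indices $n$ tend to infinity. So (23) gives $\limsup_nT_n^0f=\infty$ almost everywhere.

To pass from $\nu_0$ to $\nu$, note that $Z^\nu_{h_n}(x)=Z^{\nu_0}_{h_n}(x)\,W_n^0g(x)/I$. Since $q=t\ge\tau/2$,
$$T_nq(x,y)\ge\frac I2\cdot\frac{T_n^0f(x,y)}{W_n^0g(x)\,W_n^0g(y)} .$$
By Lemma 1(b) for $\nu_0$, the denominator tends to $g(x)g(y)<\infty$ almost everywhere. Hence $\limsup_nT_nq=\infty$ almost everywhere, and (b) follows from (11). □
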